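# A short proof that flat minima recover low-rank matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** An overparameterized model can fit its data in many ways, and the fits around which the loss is flattest are widely believed to predict best. Ding, Drusvyatskiy, Fazel, and Harchaoui confirmed this for Gaussian matrix sensing and bilinear sensing: flat minima recover the ground truth exactly, and they are close to being norm-minimal and balanced. Their argument rests on restricted isometry theory. We give a short proof of the full theorem that treats both models together. Its only probabilistic inputs are Gaussian concentration and the extreme singular values of a Gaussian matrix. The key step is an elementary inequality comparing independent measurements with their sum. We also obtain short proofs of their exact recovery theorems for robust PCA and for neural networks with quadratic activations.

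## 1 Introduction

When a model has more parameters than data points, its training loss usually has many global minimizers, and their predictions differ. A long-standing proposal is to prefer minimizers near which the loss is **flat** [11, 14]. Low-rank matrix recovery is one of the few nonlinear settings in which this proposal has been justified. Ding, Drusvyatskiy, Fazel, and Harchaoui [7] showed that minimizing a scaled trace of the Hessian over all interpolating factorizations returns the ground truth, from the optimal order of measurements. Later work obtained approximate recovery for deeper factorizations [9], and showed that stochastic gradient descent with label noise approaches the flat solutions [19].

The proof in [7] identifies flatness with a reweighted nuclear norm and then appeals to the **restricted isometry property** (RIP). It imports four theorems. Two establish RIP, in a different norm for each measurement model, through concentration estimates and nets of low-rank matrices [2, 3, 17]. The other two deduce recovery from RIP by splitting the error into low-rank blocks [2, 17].

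The literature on nuclear norm minimization offers two ways around RIP. Gordon's escape theorem [10] applies to Gaussian measurements, but not to bilinear ones. Mendelson's small-ball method [16] is more general; see [8, 13, 20]. It combines symmetrization, the contraction principle, the bounded differences inequality, and an anticoncentration estimate. This leads to the question that we address:

> *Can exact recovery by flat minima be proved directly, with one elementary argument for both measurement models?*

### 1.1 Problem setting: flat solutions of matrix and bilinear sensing

Let $M_\natural\in\mathbb R^{d_1\times d_2}$ have rank at most $r$, where $r\ge1$. We observe $y=\mathcal A(M_\natural)$, where $\mathcal A(X)=(\langle A_1,X\rangle,\dots,\langle A_m,X\rangle)$. For an arbitrary width $k\ge r$, consider the loss

$$f(L,R)=\|\mathcal A(LR^\top)-y\|_2^2,\qquad L\in\mathbb R^{d_1\times k},\quad R\in\mathbb R^{d_2\times k},$$

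and let $\mathcal S$ be its zero set. Following [7], the *scaled trace* of the Hessian is

$$\operatorname{str}(\nabla^2f)=\frac1{d_1}\sum_{p,q}\frac{\partial^2f}{\partial L_{pq}^2}+\frac1{d_2}\sum_{p,q}\frac{\partial^2f}{\partial R_{pq}^2}.$$

A pair $(L,R)\in\mathcal S$ is called

- **flat** if no pair in $\mathcal S$ has a smaller scaled trace;
- **norm-minimal** if no pair in $\mathcal S$ has a smaller value of $N(L,R):=\|L\|_F^2+\|R\|_F^2$;
- **balanced** if $L^\top L=R^\top R$.

We consider two measurement models. In the *Gaussian ensemble*, the $A_i$ are independent standard Gaussian matrices. In the *bilinear ensemble*, $A_i=a_ib_i^\top$, where all the vectors $a_i\in\mathbb R^{d_1}$ and $b_i\in\mathbb R^{d_2}$ are independent and standard Gaussian.

### 1.2 Main results and outline of the paper

Our aim is the main theorem of [7].

**Theorem 1.1 (Matrix and bilinear sensing, informal).** *Let $\mathcal A$ be either ensemble, with $m\gtrsim rd_{\max}$. In the bilinear case, assume also that $d_{\min}\gtrsim\log m$. With high probability, every flat solution is a factorization of $M_\natural$, and is close to being norm-minimal and balanced.*

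The formal version is Theorem 3.5. It contains Theorems 4.10 and 4.11 of [7], including their failure probabilities and regularity bounds, and its constants are explicit. The entire proof is in Sections 2 and 3.

Section 2 is linear algebra. As in [7], define

$$D_1=\Big(\frac1{md_2}\sum_{i=1}^mA_iA_i^\top\Big)^{1/2},\qquad D_2=\Big(\frac1{md_1}\sum_{i=1}^mA_i^\top A_i\Big)^{1/2}.$$

When these matrices are near the identity, the error $L_fR_f^\top-M_\natural$ of a flat solution lies in the cone

$$\mathcal C(\rho)=\{H:\ \|H\|_*\le\rho\|H\|_F\},$$

with $\rho$ of order $\sqrt r$. This cone does not depend on the data. The error also lies in $\ker\mathcal A$, so it suffices to show that the cone and the kernel meet only at zero.

Section 3 contains the main simplification. If $K$ is the set of unit matrices in the cone, then for both ensembles and every $\lambda>0$,

$$\mathbb E\max_{H\in K}e^{-\lambda\|\mathcal A(H)\|_1}\le\Big(1+\frac\lambda\pi\Big)^{-m}\,\mathbb E\max_{H\in K}e^{\lambda\langle A_1+\dots+A_m,\,H\rangle}.\tag{1.1}$$

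The left side dominates the probability that $K$ meets the kernel. The right side involves a single matrix, which is conditionally Gaussian in both models. The proof of (1.1) takes a few lines and uses only independence and the bound $e^t\ge1+t$.

The idea of controlling a measurement map through the sum of its measurements comes from the small-ball method [16, 20], which is the closest earlier technique. Changing one summand at a time is familiar from Lindeberg's method and from the proof of the contraction principle [15, Theorem 4.12]. We have not seen inequality (1.1) elsewhere. Here it takes the place of all four ingredients of the small-ball method listed above.

Sections 4 and 5 reuse these tools to prove the remaining exact matrix recovery theorems of [7], and Appendix A treats noisy measurements. We do not revisit the approximate guarantee for matrix completion in [7].

**Notation.** We write $d_{\min}=\min\{d_1,d_2\}$, $d_{\max}=\max\{d_1,d_2\}$, and $t_+=\max\{t,0\}$. Matrices carry the inner product $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. The Frobenius, operator, and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$, and $\|\cdot\|_*$. A standard Gaussian vector or matrix has independent $N(0,1)$ entries. We use the duality bound $\langle X,Y\rangle\le\|X\|_{\rm op}\|Y\|_*$ and the classical identity [18, Lemma 1]

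$$2\|X\|_*=\min_{LR^\top=X}\ \|L\|_F^2+\|R\|_F^2,\tag{1.2}$$

in which the factors have any fixed number $k\ge\operatorname{rank}X$ of columns.

## 2 Error cone and regularity of flat solutions

In this section the map $\mathcal A$ is deterministic, and we assume that

$$\alpha I\preceq D_j\preceq\kappa\alpha I\qquad(j=1,2)\tag{2.1}$$

for some $\alpha>0$ and $\kappa\ge1$. The ingredients are known, and we include their proofs. The trace formula and the regularity bounds are from [7, Section 3]. The unweighted cone bound goes back to the decomposition in [17]; see also [8, Lemma 2.2].

**Lemma 2.1 (Scaled trace).** *At every pair $(L,R)$, we have $\operatorname{str}(\nabla^2f)=2m\,\Phi(L,R)$, where*

$$\Phi(L,R):=\|D_1L\|_F^2+\|D_2R\|_F^2.$$

*Proof.* The residual $\langle A_i,LR^\top\rangle-y_i$ is affine in $L$ with gradient $A_iR$, and affine in $R$ with gradient $A_i^\top L$. Hence

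$$\operatorname{str}(\nabla^2f)=\frac2{d_1}\sum_i\|A_iR\|_F^2+\frac2{d_2}\sum_i\|A_i^\top L\|_F^2=2m\,\Phi(L,R).\qquad\square$$

Thus the flat solutions are the minimizers of $\Phi$ on $\mathcal S$. They exist, because $\Phi$ is coercive and $\mathcal S$ is closed and nonempty. The next lemma will locate their errors.

**Lemma 2.2 (Error cone).** *If $\operatorname{rank}M\le r$ and $\|D_1(M+H)D_2\|_*\le\|D_1MD_2\|_*$, then $H\in\mathcal C(3\kappa^2\sqrt r)$.*

*Proof.* First suppose that $D_1$ and $D_2$ are identity matrices. Take compact singular value decompositions

$$M=U\Sigma V^\top,\qquad H_\perp:=(I-UU^\top)H(I-VV^\top)=\tilde U\tilde\Sigma\tilde V^\top.$$

Since $U^\top\tilde U=0$ and $V^\top\tilde V=0$, the matrix $W=UV^\top+\tilde U\tilde V^\top$ satisfies $\|W\|_{\rm op}\le1$. Therefore

$$\|M\|_*\ge\|M+H\|_*\ge\langle W,M+H\rangle=\|M\|_*+\langle UV^\top,H\rangle+\|H_\perp\|_*,$$

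which gives

$$\|H_\perp\|_*\le-\langle UV^\top,H\rangle\le\sqrt r\,\|H\|_F.\tag{2.2}$$

The matrix $H-H_\perp=UU^\top H+(I-UU^\top)HVV^\top$ has rank at most $2r$ and is orthogonal to $H_\perp$. Its nuclear norm is thus at most $\sqrt{2r}\,\|H\|_F$. Adding the two bounds gives $\|H\|_*\le3\sqrt r\,\|H\|_F$.

In general, apply this case to $D_1MD_2$ and $D_1HD_2$ to obtain

$$\alpha^2\|H\|_*\le\|D_1HD_2\|_*\le3\sqrt r\,\|D_1HD_2\|_F\le3\kappa^2\alpha^2\sqrt r\,\|H\|_F.\qquad\square$$

**Theorem 2.3 (Structure of flat solutions).** *Under (2.1), every flat solution $(L_f,R_f)$ satisfies $L_fR_f^\top-M_\natural\in\mathcal C(3\kappa^2\sqrt r)$, together with*

$$N(L_f,R_f)\le\kappa^2\min_{\mathcal S}N,\qquad\|L_f^\top L_f-R_f^\top R_f\|_*\le2(\kappa^2-1)\|M_\natural\|_*.\tag{2.3}$$

*Proof.* Dividing $D_1$ and $D_2$ by $\alpha$ does not change the minimizers of $\Phi$, so assume $\alpha=1$. Flatness and two applications of (1.2) give

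$$2\|D_1L_fR_f^\top D_2\|_*\le\Phi(L_f,R_f)\le\min_{LR^\top=M_\natural}\Phi(L,R)=2\|D_1M_\natural D_2\|_*.\tag{2.4}$$

The cone condition now follows from Lemma 2.2. The first bound in (2.3) follows from $N\le\Phi\le\kappa^2N$.

For symmetric $Z\in\mathbb R^{k\times k}$, the curve $(L_fe^{tZ},R_fe^{-tZ})$ stays in $\mathcal S$. The derivative of $\Phi$ along it vanishes at $t=0$. As $Z$ is arbitrary, $L_f^\top D_1^2L_f=R_f^\top D_2^2R_f$. Consequently,

$$L_f^\top L_f-R_f^\top R_f=R_f^\top(D_2^2-I)R_f-L_f^\top(D_1^2-I)L_f.$$

This is a difference of positive semidefinite matrices, so its nuclear norm is at most the sum of their traces. That sum is $\Phi-N\le(1-\kappa^{-2})\Phi$, evaluated at $(L_f,R_f)$. Finally, (2.4) gives $\Phi(L_f,R_f)\le2\kappa^2\|M_\natural\|_*$. $\square$

## 3 Flat minima without RIP: matrix and bilinear sensing

Two tasks remain. We must show that $\mathcal A$ annihilates no nonzero matrix in the cone, and we must verify (2.1). We use the following textbook facts about a single Gaussian matrix; see [1, Theorem 5.5] and [6, Theorem II.13].

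**Fact 3.1 (Gaussian matrices).** *Let $G$ be an $n\times d$ standard Gaussian matrix.*

*(a) If $F$ is $\ell$-Lipschitz for the Frobenius norm, then $\mathbb Ee^{F(G)}\le\exp(\mathbb EF(G)+\ell^2/2)$.*

*(b) We have $\mathbb E\|G\|_{\rm op}\le\sqrt n+\sqrt d$. For $n\ge d$ and $t\ge0$, each of the events*

$$\sigma_{\max}(G)>\sqrt n+\sqrt d+t,\qquad\sigma_{\min}(G)<\sqrt n-\sqrt d-t$$

*has probability at most $e^{-t^2/2}$.*

Our main tool is the next lemma, which needs no Gaussian assumption.

**Lemma 3.2 (Replacement inequality).** *Let $K$ be a nonempty compact set of matrices. Let $A_1,\dots,A_m$ be independent, with $\mathbb E\langle A_i,H\rangle_+\ge\eta\ge0$ for all $i$ and all $H\in K$. Then for every $\lambda>0$,*

$$\mathbb E\max_{H\in K}e^{-\lambda\|\mathcal A(H)\|_1}\le(1+\lambda\eta)^{-m}\,\mathbb E\max_{H\in K}e^{\lambda\langle A_1+\dots+A_m,\,H\rangle}.$$

*Proof.* Fix an index $j$ and a continuous function $w:K\to(0,\infty)$, and let $H_0$ maximize $w$. Set

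$$u=\max_{H\in K}w(H)e^{-\lambda|\langle A_j,H\rangle|},\qquad v=\max_{H\in K}w(H)e^{\lambda\langle A_j,H\rangle}.$$

Clearly $u\le v$ and $u\le w(H_0)$. Testing the second maximum at $H_0$ gives $v\ge w(H_0)(1+\lambda\langle A_j,H_0\rangle)$. Together, these three bounds yield

$$v-u\ge\lambda\,w(H_0)\,\langle A_j,H_0\rangle_+.$$

Since $H_0$ does not depend on $A_j$, we conclude that

$$\mathbb Ev\ge\mathbb Eu+\lambda\eta\,w(H_0)\ge(1+\lambda\eta)\,\mathbb Eu.$$

Now condition on all $A_i$ with $i\ne j$, and take

$$w(H)=\exp\Big(\lambda\sum_{i<j}\langle A_i,H\rangle-\lambda\sum_{i>j}|\langle A_i,H\rangle|\Big).$$

We have shown that replacing $-|\langle A_j,H\rangle|$ by $\langle A_j,H\rangle$ in the exponent multiplies the expected maximum by at least $1+\lambda\eta$. Make this replacement for $j=1,\dots,m$ in turn. $\square$

To apply the lemma, we need a first moment of one measurement and an exponential moment of the sum.

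**Lemma 3.3 (Lower bound on the cone).** *Let $\mathcal A$ be either ensemble. Suppose that $\rho\ge1$ and $m\ge1000\rho^2(d_1+d_2)$. Then with probability at least $1-2e^{-m/1000}$,*

$$\|\mathcal A(H)\|_1\ge\frac m{20}\|H\|_F\qquad\text{for all }H\in\mathcal C(\rho).$$

*Proof.* Let $K=\{H\in\mathcal C(\rho):\|H\|_F=1\}$ and $\lambda=1/50$.

*One measurement.* Fix $H\in K$. In the Gaussian ensemble, $\mathbb E\langle A_i,H\rangle_+=1/\sqrt{2\pi}$. In the bilinear ensemble, let $s_j$ be the singular values of $H$, so that $\sum_js_j^2=1$, and let $g_j$ be independent $N(0,1)$ variables. Conditioning on $a_i$, and then using rotation invariance and concavity of the square root, we get

$$\mathbb E(a_i^\top Hb_i)_+=\frac{\mathbb E\|H^\top a_i\|_2}{\sqrt{2\pi}}=\frac{\mathbb E\big(\sum_js_j^2g_j^2\big)^{1/2}}{\sqrt{2\pi}}\ge\frac{\sum_js_j^2\,\mathbb E|g_j|}{\sqrt{2\pi}}=\frac1\pi.$$

So Lemma 3.2 applies to both ensembles with $\eta=1/\pi$.

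*The sum.* The matrix $S=\sum_iA_i$ has the law of $BG$, where $G$ is a $d_1\times d_2$ standard Gaussian matrix independent of $B$. In the Gaussian ensemble, take $B=\sqrt m\,I$. In the bilinear ensemble, take $B=(\sum_ia_ia_i^\top)^{1/2}$: given the $a_i$, the columns of $S$ are independent $N(0,B^2)$ vectors.

Write $\beta=\|B\|_{\rm op}$. For fixed $B$, the function $G\mapsto\max_{H\in K}\langle BG,H\rangle$ is $\beta$-Lipschitz and is at most $\rho\beta\|G\|_{\rm op}$. Fact 3.1 and the inequality $st\le(s^2+t^2)/2$ give

$$\mathbb E\max_{H\in K}e^{\lambda\langle S,H\rangle}\le\mathbb E\exp\Big(\lambda\beta\rho(\sqrt{d_1}+\sqrt{d_2})+\frac{\lambda^2\beta^2}2\Big)\le e^{\rho^2(d_1+d_2)}\,\mathbb Ee^{\lambda^2\beta^2}.$$

Here $\beta$ is either $\sqrt m$ or the norm of an $m\times d_1$ standard Gaussian matrix. In both cases, $T=(\beta-2\sqrt m)_+$ satisfies $\mathbb P(T>t)\le e^{-t^2/2}$ for $t\ge0$. Hence $\mathbb Ee^{T^2/4}\le1+\int_1^\infty s^{-2}\,ds=2$. Since $\lambda^2\beta^2\le8\lambda^2m+T^2/4$, we obtain $\mathbb Ee^{\lambda^2\beta^2}\le2e^{8\lambda^2m}$.

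*Conclusion.* Our choice of $\lambda$ satisfies $\log(1+\lambda/\pi)-8\lambda^2>3/1000$. Markov's inequality and Lemma 3.2 therefore yield

$$\mathbb P\Big(\min_{H\in K}\|\mathcal A(H)\|_1<\frac m{20}\Big)\le e^{m/1000}\cdot2e^{\rho^2(d_1+d_2)-3m/1000}\le2e^{-m/1000}.\qquad\square$$

We turn to the matrices $D_1$ and $D_2$. The bilinear case below follows the argument of [7, Lemma 4.9].

**Lemma 3.4 (Conditioning).** *Let $\delta\in(0,1)$ and $m\ge36d_{\max}/\delta^2$. The bounds*

$$(1-\delta)I\preceq D_j\preceq(1+\delta)I\qquad(j=1,2)$$

*fail with probability at most $4e^{-\delta^2m/72}$ for the Gaussian ensemble, and at most $8m\,e^{-\delta^2d_{\min}/72}$ for the bilinear ensemble. The latter estimate also holds if $d_1=d_2$ and $b_i=a_i$.*

*Proof.* Call a tall $n\times d$ matrix *good* if its singular values lie between $(1-\delta/3)\sqrt n$ and $(1+\delta/3)\sqrt n$. By Fact 3.1(b) with $t=\delta\sqrt n/6$, a standard Gaussian matrix with $n\ge36d/\delta^2$ is good except with probability $2e^{-\delta^2n/72}$.

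In the Gaussian ensemble, $D_1^2=G^\top G/(md_2)$, where $G$ is the $md_2\times d_1$ matrix obtained by stacking the $A_i^\top$. So it suffices that $G$ and its counterpart for $D_2$ be good.

In the bilinear ensemble, we may assume $d_{\min}\ge36/\delta^2$, since otherwise the stated failure bound exceeds one. We have

$$D_1^2=\frac1m\sum_i\frac{\|b_i\|_2^2}{d_2}\,a_ia_i^\top,\qquad D_2^2=\frac1m\sum_i\frac{\|a_i\|_2^2}{d_1}\,b_ib_i^\top.$$

Suppose that the $2m$ column vectors $a_i,b_i$ are good, as are the two matrices with rows $a_i^\top$ and $b_i^\top$. Then the eigenvalues of $D_1$ and $D_2$ lie in $[(1-\delta/3)^2,(1+\delta/3)^2]\subset[1-\delta,1+\delta]$. A union bound over these $2m+2$ events finishes the proof. It does not use independence between $a_i$ and $b_i$. $\square$

We can now state and prove the formal version of Theorem 1.1.

**Theorem 3.5 (Exact recovery in matrix and bilinear sensing).** *Fix $\delta\in(0,1)$, set $\kappa=\frac{1+\delta}{1-\delta}$, and suppose that*

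$$m\ge9000\,\kappa^4\delta^{-2}\,r(d_1+d_2).$$

*Consider the event that, for every $M_\natural$ of rank at most $r$ and every $k\ge r$, all flat solutions $(L_f,R_f)$ satisfy*

$$\begin{aligned}
L_fR_f^\top&=M_\natural,\\
\|L_f\|_F^2+\|R_f\|_F^2&\le\kappa^2\min_{\mathcal A(LR^\top)=y}\big(\|L\|_F^2+\|R\|_F^2\big),\\
\|L_f^\top L_f-R_f^\top R_f\|_*&\le2(\kappa^2-1)\|M_\natural\|_*.
\end{aligned}$$

1. *For the Gaussian ensemble, this event has probability at least $1-e^{-\delta^2m/2000}$.*
2. *For the bilinear ensemble with $\log m\le\delta^2d_{\min}/144$, it has probability at least $1-10e^{-\delta^2d_{\min}/144}$.*

*Proof.* Suppose that the conclusions of Lemma 3.4 and of Lemma 3.3 with $\rho=3\kappa^2\sqrt r$ both hold. Then (2.1) holds with $\alpha=1-\delta$. Theorem 2.3 gives the two inequalities and places $H=L_fR_f^\top-M_\natural$ in $\mathcal C(\rho)$. Since $\mathcal A(H)=0$, Lemma 3.3 forces $H=0$.

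In the Gaussian case, the total failure probability is at most

$$2e^{-m/1000}+4e^{-\delta^2m/72}\le6e^{-\delta^2m/1000}\le e^{-\delta^2m/2000},$$

because $\delta^2m\ge18000$. In the bilinear case, it is at most

$$2e^{-m/1000}+8m\,e^{-\delta^2d_{\min}/72}\le10e^{-\delta^2d_{\min}/144}.\qquad\square$$

## 4 Robust PCA without a dual certificate

In this section we observe $Y=M_\natural+S_\natural$, where each row and each column of $S_\natural$ has at most $l$ nonzero entries. Let $M_\natural=U\Sigma V^\top$ be a compact singular value decomposition. We assume that the rows of $U$ and $V$ have squared norms at most $\mu r/d_1$ and $\mu r/d_2$, respectively. The strong incoherence condition of [7] implies this assumption.

Write $\|\cdot\|_{1,1}$ for the entrywise $\ell_1$ norm, and let $\Omega=\{S:\|S\|_{1,1}\le\|S_\natural\|_{1,1}\}$. The loss is $\operatorname{dist}^2(Y-LR^\top,\Omega)$, with width $k\ge r$. Its minimizers are the pairs with $Y-LR^\top\in\Omega$. At such a pair $(L_0,R_0)$, the smooth local model used in [7] is

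$$(L,R)\mapsto\|Y-LR^\top-P_\Omega(Y-L_0R_0^\top)\|_F^2=\|LR^\top-L_0R_0^\top\|_F^2,$$

where $P_\Omega$ is the Euclidean projection onto $\Omega$. Flat minimizers are those at which the local model has the least scaled trace.

The following is the robust PCA guarantee of [7, Theorem 1.3], which is deduced there from the recovery theorem of [5]. The norm estimates in our proof are those of [4, 12]. We apply them directly to the error, so no dual certificate is constructed.

**Theorem 4.1 (Exact recovery in robust PCA).** *If $l<d_{\min}/(8\mu r)$, then every flat minimizer satisfies $L_fR_f^\top=M_\natural$.*

*Proof.* By Lemma 2.1 for the identity map, the scaled trace of the local model is $2N(L_0,R_0)$. Hence (1.2) gives $\|L_fR_f^\top\|_*\le\|M_\natural\|_*$, and $H=L_fR_f^\top-M_\natural$ satisfies (2.2).

Let $Z$ equal the entrywise sign of $H$ on the support of $S_\natural$, and zero elsewhere. Since $\|S_\natural-H\|_{1,1}\le\|S_\natural\|_{1,1}$, at least half of the $\ell_1$ mass of $H$ lies on that support. Defining $Z_\perp$ in the same way as $H_\perp$, we obtain

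$$\tfrac12\|H\|_{1,1}\le\langle Z,H\rangle=\langle Z,H_\perp\rangle+\langle Z-Z_\perp,H\rangle.\tag{4.1}$$

Set $\theta=l\mu r/d_{\min}$. The absolute row and column sums of $Z$ are at most $l$, so $\|Z\|_{\rm op}\le l$. The entries of $UV^\top$, $UU^\top$, and $VV^\top$ are at most $\mu r/d_{\min}$ in magnitude. By (2.2), the first term on the right of (4.1) is therefore at most

$$l\|H_\perp\|_*\le l\,|\langle UV^\top,H\rangle|\le\theta\|H\|_{1,1}.$$

For the second term, write

$$Z-Z_\perp=UU^\top Z+ZVV^\top-U(U^\top ZV)V^\top.$$

Each of these three matrices has entries at most $\theta$ in magnitude. For the first two this follows from the sparsity of $Z$, and for the third from $\|U^\top ZV\|_{\rm op}\le l$. Thus $\frac12\|H\|_{1,1}\le4\theta\|H\|_{1,1}$. Since $\theta<1/8$, we conclude that $H=0$. $\square$

## 5 Quadratic networks and covariance estimation

We next consider a symmetric ground truth $M_\natural=V_1V_1^\top-V_2V_2^\top$, where $V_j\in\mathbb R^{d\times r_j}$ and $r=r_1+r_2\ge1$. Given independent standard Gaussian inputs $x_i\in\mathbb R^d$, the loss is

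$$f(U_1,U_2)=\frac1m\sum_{i=1}^m\big(x_i^\top(U_1U_1^\top-U_2U_2^\top-M_\natural)x_i\big)^2,\qquad U_j\in\mathbb R^{d\times k_j},\quad k_j\ge r_j.$$

This is the training loss of a network with one hidden layer, quadratic activations, and output weights $\pm1$. Covariance estimation is the case $r_2=k_2=0$. A zero of $f$ is flat if it minimizes $\operatorname{tr}\nabla^2f$ among all zeros.

The next result is [7, Theorem 7.1]. As in that paper, we pair the samples, a device taken from [2].

**Theorem 5.1 (Exact recovery for quadratic networks).** *There are numerical constants $c,C>0$ with the following property. If $m\ge Crd$ and $d\ge C\log m$, then with probability at least $1-Ce^{-cd}$, every flat solution satisfies $U_1U_1^\top-U_2U_2^\top=M_\natural$. In particular, the fitted network is correct on every input.*

*Proof.* Let $D=(\frac1{md}\sum_i\|x_i\|_2^2\,x_ix_i^\top)^{1/2}$. The vectors

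$$a_i=\frac{x_{2i-1}+x_{2i}}{\sqrt2},\qquad b_i=\frac{x_{2i-1}-x_{2i}}{\sqrt2}\qquad(i\le m/2)$$

are independent and standard Gaussian, so they define a bilinear ensemble $\mathcal B$. By Lemma 3.4 applied to the matrices $x_ix_i^\top$, and by Lemma 3.3 applied to $\mathcal B$, with the stated probability we have

$$\tfrac12I\preceq D\preceq\tfrac32I\qquad\text{and}\qquad\ker\mathcal B\cap\mathcal C(27\sqrt r)=\{0\}.$$

The $i$th residual has gradient $2x_ix_i^\top[U_1,-U_2]$. At a zero of $f$, it follows that

$$\operatorname{tr}\nabla^2f=8d\big(\|DU_1\|_F^2+\|DU_2\|_F^2\big).$$

The quadratic form of $DM_\natural D$ is nonpositive on $\ker(V_1^\top D)$, so this matrix has at most $r_1$ positive eigenvalues. Likewise, it has at most $r_2$ negative ones. Its spectral decomposition thus gives $W_j\in\mathbb R^{d\times k_j}$ with

$$DM_\natural D=W_1W_1^\top-W_2W_2^\top,\qquad\|W_1\|_F^2+\|W_2\|_F^2=\|DM_\natural D\|_*.$$

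Let $(U_1,U_2)$ be flat, and set $H=U_1U_1^\top-U_2U_2^\top-M_\natural$. The triangle inequality and a comparison with the zero $(D^{-1}W_1,D^{-1}W_2)$ give

$$\|D(M_\natural+H)D\|_*\le\|DU_1\|_F^2+\|DU_2\|_F^2\le\|DM_\natural D\|_*.$$

Lemma 2.2 with $\kappa=3$ places $H$ in $\mathcal C(27\sqrt r)$. Since $H$ is symmetric,

$$2a_i^\top Hb_i=x_{2i-1}^\top Hx_{2i-1}-x_{2i}^\top Hx_{2i}=0.$$

Hence $H\in\ker\mathcal B$, and so $H=0$. $\square$

## 6 Conclusion and discussion

Exact recovery in the sensing models comes down to two statements. Flatness confines the error to a fixed cone, and the replacement inequality shows that the measurements detect every nonzero matrix in that cone. The condition $d_{\min}\gtrsim\log m$ enters only through the conditioning of $D_1$ and $D_2$. We have made no attempt to optimize the numerical constants.

The argument does not extend as it stands to matrix completion. There, a matrix supported on one unobserved entry lies both in $\mathcal C(1)$ and in the kernel of the sampling map. A proof along these lines would need a smaller cone that reflects the incoherence of $M_\natural$.

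## A Noisy measurements

Because Lemma 3.3 is quantitative, it also yields [7, Theorem A.1]. Let $\mathcal A$ be the Gaussian ensemble, and let $y=\mathcal A(M_\natural)+\xi$, where $\xi\sim N(0,\sigma^2I_m)$ is independent of $\mathcal A$. A flat solution is now a minimizer of the scaled trace subject to $\|\mathcal A(LR^\top)-y\|_2\le\|\xi\|_2$.

**Theorem A.1 (Noisy matrix sensing).** *There are numerical constants $c,C>0$ with the following property. If $m\ge Crd_{\max}$, then with probability at least $1-Ce^{-c(d_1+d_2)}$, every flat solution satisfies*

$$\|L_fR_f^\top-M_\natural\|_F\le C\sigma\sqrt{\frac{r(d_1+d_2)}m}.$$

*Proof.* Work on the events of Lemma 3.4 with $\delta=1/2$ and of Lemma 3.3 with $\rho=27\sqrt r$. Lemma 2.1 holds at every pair, and every factorization of $M_\natural$ is feasible. So (2.4) remains valid, and Lemma 2.2 places $H=L_fR_f^\top-M_\natural$ in $\mathcal C(\rho)$.

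We may write $\sum_i\xi_iA_i=\|\xi\|_2G$ with $G$ standard Gaussian. By Fact 3.1(b), the bounds $\|\xi\|_2\le3\sigma\sqrt m$ and $\|G\|_{\rm op}\le3\sqrt{d_1+d_2}$ hold except with probability $e^{-m/2}+e^{-(d_1+d_2)/2}$. Using Lemma 3.3 and expanding the constraint $\|\mathcal A(H)-\xi\|_2^2\le\|\xi\|_2^2$, we find

$$\frac m{400}\|H\|_F^2\le\frac{\|\mathcal A(H)\|_1^2}m\le\|\mathcal A(H)\|_2^2\le2\|\xi\|_2\langle G,H\rangle\le18\sigma\rho\sqrt{m(d_1+d_2)}\,\|H\|_F.$$

Rearranging gives the claim. $\square$
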